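# How Fast May the Holding Cost Grow in Data-Driven Reflection Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang, Yao and Yin (2026) learn the optimal reflecting level of a Brownian motion with $O(\log T)$ regret. They assume that the holding cost $h$ grows at most like $e^{bz}$ with $b<\underline\gamma/2$, where $\underline\gamma$ is a lower bound on the stationary tail rate. We ask whether the factor $1/2$ is intrinsic. For constant coefficients it is not. When the unknown drift and volatility may depend on the state, it is an exact threshold: for $h(z)\asymp e^{bz}$, the minimax regret has order $\log T$, $\log^2T$ or $T^{2b/\underline\gamma-1}$ according as $b$ is below, at or above $\underline\gamma/2$. More generally, we determine the local minimax regret, up to constants, at every model and for every cost with growth rate below $\underline\gamma$. One algorithm attains all these rates without estimating the coefficients. It reflects where the holding cost equals the recent average cost, computed after deleting the single most expensive excursion. The lower bound covers all policies, including those that push the state upward to explore.

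## 1 Introduction

Reflection control keeps a process with negative drift above a chosen level, and is a standard model for production-inventory systems. Yang, Yao and Ye (2020) showed that the optimal level for a Brownian motion is the one where the holding cost equals the long-run average cost. Pang, Yao and Yin (2026), henceforth PYY, treat the drift $\theta$ and volatility $\sigma$ as unknown constants. Their adaptive-updating (AU) algorithm estimates $\gamma=-2\theta/\sigma^2$ and has regret $O(\log T)$, provided that $\gamma\ge\underline\gamma$ and $h(z)=O(e^{bz})$ with $b<\underline\gamma/2$.

The average cost is finite for all $b<\underline\gamma$, so this leaves out half of the natural range. Does learning become harder there? The answer depends on whether the controller can trust the coefficients to be constant. If so, AU keeps its logarithmic regret throughout the range (Proposition 1). We mainly study the other case, where $\theta$ and $\sigma$ are unknown functions of the state and the prior bound $\gamma\ge\underline\gamma$ holds pointwise.

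Our contributions are as follows. We introduce the trimmed-cost (TC) algorithm and bound its regret by an explicit integral (Theorem 1). We prove a matching lower bound for every policy, in an arbitrarily small neighborhood of each model (Theorem 2). It follows that logarithmic minimax regret is possible if and only if
$$\int_0^\infty h(z)^2e^{-\underline\gamma z}\,dz<\infty$$
(Corollary 1). Thus, for every cost admitted by PYY, their parametric rate extends to a nonparametric class with no bound on smoothness. For exponential costs, that extension ends exactly at their threshold.

The upper bound uses the optimality equation to reduce learning to the estimation of one number, the optimal average cost. The realized cost estimates this number with two defects. First, it may be heavy-tailed. Deleting one excursion repairs this optimally, whereas the untrimmed average can give a larger regret exponent (Proposition 2). Second, it is biased by the suboptimality of the current level. A Lyapunov argument shows that this bias contracts faster than the update intervals grow.

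The lower bound faces a difficulty caused by free control: the controller can jump to a high state to measure the drift there. We charge all such additional observations to the regret. We then perturb the drift on about $\log T$ layers at once, with amplitudes chosen so that the contributions of the layers add up.

### 1.1 Literature Review

The closest work is PYY, whose doubling schedule and division into transient and learning regret we follow. Ankirchner et al. (2024) earlier used both devices for bounded drift control. Lee (2026) converts estimation risk into regret bounds for parametric trading models by means of Poisson equations. These papers concern finite-dimensional parameters. For nonparametric diffusions, Christensen and Strauch (2023) and Christensen, Strauch and Trottner (2024) obtain polynomial regret bounds. Their problems, impulse control and two-sided reflection with control costs, differ from ours. We know of no previous minimax rate for the problem studied here.

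Using past average performance as a threshold is an old idea. McNamara (1985) proved its convergence for Markov renewal processes, and its deterministic form is the iteration of Dinkelbach (1967). Deleting the largest summand is also classical; see Mori (1976) and Diamond and Vaaler (1986), who exploit the rarity of two large terms. For independent samples, Lugosi and Mendelson (2021) prove optimality of trimmed means, and Dang et al. (2023) study optimal mean estimation near each distribution. Our information bound is a form of the van Trees inequality (Gill and Levit, 1995), which Besbes and Muharremoglu (2013) used for regret lower bounds in inventory control.

### 1.2 Organization

Section 2 states the model and results. Section 3 gives the pathwise tools and the regret decomposition. Sections 4 and 5 bound the transient and learning regrets, and Section 6 develops the lower bound. Section 7 proves the main results and Section 8 concludes. The appendix proves the supporting lemmas.

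## 2 Model and Main Results

### 2.1 Model

Fix $x\ge0$, $0<\underline\gamma<\bar\gamma$ and $0<\underline\sigma\le\bar\sigma$. Let $\mathcal M$ be the class of models $\mathfrak m=(\theta,\sigma)$, where $\theta$ and $\sigma$ are locally Lipschitz on $\mathbb R$ and
$$\underline\sigma\le\sigma(z)\le\bar\sigma,\qquad \underline\gamma\le\gamma(z):=-2\theta(z)/\sigma(z)^2\le\bar\gamma .$$
A *controlled process* is a solution of
$$Z(t)=x+\int_0^t\theta(Z(s))\,ds+\int_0^t\sigma(Z(s))\,dB(s)+Y(t),\tag{1}$$
where $B$ is a standard Brownian motion and $Y$ is adapted, right-continuous and nondecreasing, with $Y(0-)=0$. A *policy* determines $Y$ from past observations and independent randomization. We require that, under each model, it give a solution of (1) that is unique in law.

**Assumption 1.**

1. $h$ is continuous and $h(0)=0$. It is strictly increasing on $[0,\infty)$, and $C^1$ with $h'<0$ on $(-\infty,0)$.
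2. $h(z)\to\infty$ as $z\to-\infty$.
3. $h(z)=O(e^{bz})$ as $z\to\infty$, for some $0<b<\underline\gamma$.

Apart from the normalization $h(0)=0$, this is the assumption of PYY with $\underline\gamma$ in place of $\underline\gamma/2$. Fix $K>0$ such that
$$h(-K)>\bar C:=(\bar\sigma/\underline\sigma)^2\int_0^\infty h(z)\,\underline\gamma e^{-\underline\gamma z}\,dz .$$
Constants denoted by $c$, and those implicit in $\lesssim$ and $\asymp$, depend only on $h,b,x,K$ and the four bounds defining $\mathcal M$. In particular, they do not depend on any Lipschitz constant.

### 2.2 Optimal Reflection Control under Full Information

Put $\Gamma(z)=\int_0^z\gamma$ and $m=2\sigma^{-2}e^{-\Gamma}$. The process $Z_r$ reflected at $r$ has stationary law $\pi_r$, with density proportional to $m\mathbf 1_{[r,\infty)}$. Its average cost is $C(r)=\pi_r(h)$.

**Lemma 1.** *The equation $C(r)=h(r)$ has a unique solution $r^*$, and $r^*$ minimizes $C$. It lies in a compact subinterval of $(-K,0)$ that does not depend on $\mathfrak m$.*

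Write $C^*=C(r^*)=h(r^*)$ and $\Delta(r)=C(r)-C^*$. The regret of a policy is
$$R_{\mathfrak m}(T)=\mathbb E\int_0^T\big(h(Z(t))-h(Z_{r^*}(t))\big)\,dt ,$$
where both processes start from $x$.

### 2.3 Data-Driven Adaptive Reflection Control

Let $\tau_k=2^k-1$ and $I_k=[\tau_k,\tau_{k+1})$. The *excursions* in $I_k$ are the connected components of $\{t\in I_k:Z(t)>0\}$.

**Algorithm 1 (Trimmed-cost algorithm).** Set $\hat r_0=0$. For $k=0,1,\dots$:

1. Reflect at $\hat r_k$ during $I_k$, jumping to $\hat r_k$ at time $\tau_k$ if the state is below it.
2. Let $\xi_1,\xi_2,\dots$ be the integrals of $h(Z)$ over the excursions in $I_k$. With $\max\emptyset=0$, compute
$$\hat C_k=2^{-k}\Big(\int_{I_k}h(Z(t))\,dt-\max_i\xi_i\Big).$$
3. Let $\hat r_{k+1}\in[-K,0]$ solve $h(r)=\hat C_k\wedge h(-K)$.

The algorithm uses the class $\mathcal M$ only through $K$.

To state its regret, let $g:[0,\infty)\to[\underline\gamma,\bar\gamma]$ be continuous. Put $G(z)=\int_0^zg$, and let $\nu_g(dz)=g(z)e^{-G(z)}dz$ be the law with hazard rate $g$. Define
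$$H_g(z)=e^{G(z)}\int_z^\infty h\,d\nu_g,\qquad \Phi_g(T)=\int_0^\infty\big(\log T-G(z)\big)^+H_g(z)^2\,\nu_g(dz).$$
For constant $g$, $H_g(z)$ is the average cost of reflecting at $z$ a Brownian motion with tail rate $g$.

**Theorem 1.** *Let $\mathfrak m\in\mathcal M$, and let $g$ be continuous with $\underline\gamma\le g\le\gamma$ on $[0,\infty)$. Then, for all $T\ge2$,*
$$R^{\mathrm{TC}}_{\mathfrak m}(T)\lesssim\Phi_g(T).$$

For a function $\varphi\ge0$, let $\mathfrak m[\varphi]=(\theta-\sigma^2\varphi/2,\sigma)$. This perturbation replaces $\gamma$ by $\gamma+\varphi$. Put $\|\varphi\|=\int|\varphi|+\sup|\varphi|+\sup|\varphi'|$.

**Theorem 2.** *For each $\varepsilon\in(0,1]$ there are $c_\varepsilon>0$ and $T_\varepsilon<\infty$ with the following property. Let $\mathfrak m\in\mathcal M$ satisfy $\gamma\le\bar\gamma-\varepsilon$, and let $T\ge T_\varepsilon$. For every policy, even one that depends on $\mathfrak m$ and $T$, there is a nonnegative $\varphi\in C_c^\infty(0,\infty)$ with $\|\varphi\|\le\varepsilon$ and*
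$$R_{\mathfrak m[\varphi]}(T)\ge c_\varepsilon\,\Phi_\gamma(T).$$

Theorem 1 bounds the regret of TC by a multiple of $\Phi_\gamma(T)$ on the same neighborhood. Since $\bar\gamma$ can be enlarged without changing the algorithm, TC is locally minimax, up to constants, at every model.

**Corollary 1.** *Let $R^*(T)=\inf_{\mathrm{policies}}\sup_{\mathfrak m\in\mathcal M}R_{\mathfrak m}(T)$. As $T\to\infty$, the following hold.*

*(i) $R^*(T)\asymp\Phi_{\underline\gamma}(T)$.*

*(ii) $R^*(T)\asymp\log T$ if and only if $\int_0^\infty h(z)^2e^{-\underline\gamma z}dz<\infty$.*

*(iii) If $h(z)\asymp e^{bz}$ for large $z$, then*
$$R^*(T)\asymp\begin{cases}\log T,&0<b<\underline\gamma/2,\\ \log^2T,&b=\underline\gamma/2,\\ T^{2b/\underline\gamma-1},&\underline\gamma/2<b<\underline\gamma .\end{cases}$$

*(iv) Let $1\le\psi(T)=o(\Phi_{\underline\gamma}(T))$. For every policy that does not depend on $T$, some fixed $\mathfrak m\in\mathcal M$ has $\limsup_{T\to\infty}R_{\mathfrak m}(T)/\psi(T)=\infty$.*

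The next two results isolate the roles of state dependence and trimming. Let $r(\lambda)$ be the optimal level for constant coefficients with $\gamma\equiv\lambda$. The AU algorithm of PYY uses the intervals $I_k$ and sets $\hat r_{k+1}=r(\hat\gamma_{k+1})$, where
$$\hat\gamma_{k+1}=\Big(2^{-k}\int_{I_k}(Z(t)-\hat r_k)\,dt\Big)^{-1}\vee\underline\gamma .$$

**Proposition 1.** *If $\mathfrak m\in\mathcal M$ has constant coefficients, then $R^{\mathrm{AU}}_{\mathfrak m}(T)\lesssim\log T$ for $T\ge2$, for every $b<\underline\gamma$.*

**Proposition 2.** *Suppose that the coefficients are constant, $\gamma\equiv\underline\gamma$, and $h(z)\asymp e^{bz}$ for large $z$ with $\underline\gamma/2<b<\underline\gamma$. If $\max_i\xi_i$ is omitted from Algorithm 1, its regret at $T=\tau_k$ is $\gtrsim T^{2-\underline\gamma/b}/\log T$ for large $k$.*

The exponent $2-\underline\gamma/b$ strictly exceeds $2b/\underline\gamma-1$ throughout this range.

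## 3 Sample-Path Construction and Regret Decomposition

Each algorithm above produces a *level-switching process*: on $I_k$ it is reflected at an $\mathcal F_{\tau_k}$-measurable level $\hat r_k\in[-K,0]$. We construct it by concatenating strong solutions of the reflected equation, with $Z(\tau_k)=Z(\tau_k-)\vee\hat r_k$.

For any controlled process, the *push measure* $\mathcal Y$ records when and where control is exerted. With $Y^c$ the continuous part of $Y$, it is defined by
$$\int f\,d\mathcal Y=\int f(t,Z(t))\,dY^c(t)+\sum_t\int_{Z(t-)}^{Z(t)}f(t,z)\,dz .$$

**Lemma 2.** *Let $Z$ and $Z'$ be controlled processes, with arbitrary initial states, for the same model and Brownian motion. Suppose that $Z'$ is continuous.*

*(i) $Z\wedge Z'$ is a controlled process. The continuous part of its control is $\mathbf 1_{\{Z\le Z'\}}dY^c+\mathbf 1_{\{Z>Z'\}}dY'$.*

*(ii) If $Z(0)\le Z'(0)$, $Z'\ge a$, and $\mathcal Y$ charges only levels $z\le a$, then $Z\le Z'$.*

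For continuous $f$ with $f(z)=O(e^{bz})$ at $+\infty$, define
$$\mathcal Uf(z)=e^{\Gamma(z)}\int_z^\infty f(y)m(y)\,dy=\pi_z(f)\,\mathcal U1(z).$$
The bounds on $\sigma$ and $\gamma$ give $\mathcal U1\asymp1$ on $\mathbb R$. Any antiderivative $F$ of $\mathcal Uf$ satisfies $\frac12\sigma^2F''+\theta F'=-f$. Hence Itô's formula gives, for $s\le t$ and also for $s=0-$,
$$\int_s^tf(Z)=F(Z(s))-F(Z(t))+\int_s^t(\sigma\,\mathcal Uf)(Z)\,dB+\int_{(s,t]\times\mathbb R}\mathcal Uf\,d\mathcal Y.\tag{2}$$
The last term vanishes if $Z$ is reflected at $r$ and $\pi_r(f)=0$.

A process that is never pushed above $a$ is at most $(Z(0)\vee a)+2\sup_{s\le t}|\int_0^s\sigma(Z)dB|$ up to time $t$, because $\theta<0$. Its running maximum therefore has all exponential moments. This makes every stochastic integral below a square-integrable martingale on bounded intervals.

Let $N=\lfloor\log_2(T+1)\rfloor$. The regret of a level-switching process is $R_1+R_2$, where
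$$R_1=\sum_{k=0}^N\mathbb E\int_{I_k\cap[0,T]}\big(h(Z)-C(\hat r_k)\big)\,dt+\mathbb E\int_0^T\big(C^*-h(Z_{r^*})\big)\,dt$$
is the transient regret, and
$$R_2=\sum_{k=0}^N\big|I_k\cap[0,T]\big|\;\mathbb E\,\Delta(\hat r_k)$$
is the learning regret.

## 4 Transient Regret Analysis

In Sections 4 and 5, fix $g$ as in Theorem 1 and drop it from the notation.

**Lemma 3.** *Let $Z$ be a level-switching process, and let $f\ge0$ be nondecreasing on $[0,\infty)$. Then $\pi_0(f)\lesssim\nu(f)$, and $\mathbb Ef(Z(t)^+)\lesssim\nu(f)$ for all $t\ge 0$. If $S$ is a bounded stopping time, then*
$$\mathbb E\big[f(Z(S+t)^+)\mid\mathcal F_S\big]\lesssim\nu(f)\quad\text{on }\{Z(S)\le0\}.$$

**Proposition 3.** *Each of the $N+2$ terms of $R_1$ is bounded in absolute value by a constant. In particular, $|R_1|\lesssim\log T$ for $T\ge2$.*

*Proof.* On an interval with reflecting level $r$, apply (2) with $f=h-C(r)$ and $F(0)=0$. The push term vanishes. Since $b<\underline\gamma$, we have $|\mathcal Uf(z)|+|F(z)|\lesssim e^{bz^+}$ for $z\ge-K$. Lemma 3 bounds the expected endpoint terms by a multiple of $\int e^{bz}\nu(dz)\le\underline\gamma/(\underline\gamma-b)$. ∎

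## 5 Learning Regret Analysis

### 5.1 Regularity Properties

**Lemma 4.** *There is a constant $\delta\in(0,1)$ such that, uniformly over $\mathcal M$:*

*(i) $\Delta(r)\asymp(r-r^*)^2\asymp(h(r)-C^*)^2$ for $r\in[-K,0]$;*

*(ii) $\Delta(r)\le(1-\delta)(h(r)-C^*)$ for $r\in[-K,r^*]$;*

*(iii) $\Delta(r)\asymp H_\gamma(r)$ for $r\ge0$.*

For $t\ge1$, define $L_t$ by $G(L_t)=\log t$, and put $v(t)=\int_0^{L_t}H^2d\nu$. By Fubini's theorem, $\Phi(T)=\int_1^Tv(t)\,dt/t$.

**Lemma 5.** *The function $H$ is nondecreasing, $He^{-G}$ is nonincreasing, $H\ge h$, and $H(0)\asymp1$. For $t\ge2$,*
$$v(t)\gtrsim1,\qquad H(L_t)^2\le4t\,v(t),\qquad\Phi(t)\gtrsim\log t,\qquad\Phi(2t)\lesssim\Phi(t).$$

### 5.2 Mean Squared Error Bound for the Trimmed Cost

Let $\eta_k=\hat C_k-C(\hat r_k)$.

**Proposition 4.** *For $k\ge1$ and $t=2^k$, we have $\mathbb E\eta_k^2\lesssim v(t)/t$.*

*Proof.* Put $L=L_t$, $h_1(z)=h(z\wedge L)$ and $h_2=h-h_1$. Split the excursion costs accordingly as $\xi_i=\xi_i'+\xi_i''$. Then $\int_{I_k}h_2(Z)=\sum_i\xi_i''$ and $0\le\max\xi_i-\max\xi_i''\le\max\xi_i'$. Therefore $t|\eta_k|\le D_1+D_2+D_3+D_4$, where
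$$D_1=\Big|\int_{I_k}h_1(Z)-t\pi_{\hat r_k}(h_1)\Big|,\quad D_2=\max_i\xi_i',\quad D_3=\sum_i\xi_i''-\max_i\xi_i'',\quad D_4=t\pi_{\hat r_k}(h_2).$$
We show that each has second moment $\lesssim tv(t)$.

*The part below $L$.* Let $w(z)=H(z^+\wedge L)$ and $W(z)=\int_0^{z^+}w$. Since $g\le\gamma$, for $z\ge0$ we have
$$0\le\mathcal Uh_1(z)\lesssim e^{G(z)}\int_z^\infty h_1\,d\nu\le H(z)\wedge h(L)\le w(z).$$
On $[-K,0]$ we have $\mathcal Uh_1\lesssim1\asymp w$. It follows that $|\mathcal U(h_1-\pi_r(h_1))|\lesssim w$ on $[-K,\infty)$ for every $r\in[-K,0]$.

Lemma 5 gives $\nu(w^2)=v(t)+H(L)^2/t\le5v(t)$. Integration by parts and the Cauchy–Schwarz inequality give
$$\nu(W^2)=2\int_0^\infty Wwe^{-G}dz\le\frac2{\underline\gamma}\,\nu(W^2)^{1/2}\nu(w^2)^{1/2},$$
so $\nu(W^2)\lesssim v(t)$. Now (2) with $f=h_1-\pi_{\hat r_k}(h_1)$, the Itô isometry and Lemma 3 yield
$$\mathbb ED_1^2\lesssim1+\nu(W^2)+t\,\nu(w^2)\lesssim tv(t).$$

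There is no pushing during an excursion, and every excursion starts at state $0$ or at time $\tau_k$. Applying (2) to each excursion, with $f=h_1$ and $F(0)=0$, gives
$$D_2\le c\,W(Z(\tau_k))+2\sup_{s\in I_k}\Big|\int_{\tau_k}^s(\sigma\,\mathcal Uh_1)(Z)\,dB\Big| .$$
Doob's inequality and Lemma 3 give $\mathbb ED_2^2\lesssim tv(t)$.

*The part above $L$.* We have $t\nu(h_2)\le te^{-G(L)}H(L)=H(L)$. Hence $D_4\le t\pi_0(h_2)\lesssim H(L)$.

For $D_3$, label the excursions so that $\xi_1''$ is largest. Since $(\xi_i'')^2\le\xi_1''\xi_i''$,
$$D_3^2=\Big(\sum_{i\ge2}\xi_i''\Big)^2\le2\sum_{i<j}\xi_i''\xi_j''=2\int_{I_k}h_2(Z(s))\int_{S_s}^{\tau_{k+1}}h_2(Z(s'))\,ds'\,ds,$$
where $S_s=\inf\{s'\ge s:Z(s')\le0\}\wedge\tau_{k+1}$. Only products of distinct excursions remain. Condition on $\mathcal F_{S_s}$ and apply Lemma 3, first to the inner integral and then to the outer one. This gives $\mathbb ED_3^2\lesssim(t\nu(h_2))^2\le H(L)^2$. Finally, $H(L)^2\le4tv(t)$. ∎

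### 5.3 Learning Regret Bound

**Proposition 5.** *For the TC algorithm and $T\ge2$, we have $R_2\lesssim\Phi(T)$.*

*Proof.* Put $y_k=\Delta(\hat r_k)$ and $e_k=\hat C_k-C^*=y_k+\eta_k$. The number $h(\hat r_{k+1})-C^*$ lies between $0$ and $e_k$. By Lemma 4, there is a constant $c_1$ such that
$$y_{k+1}\le c_1e_k^2,\qquad\text{and}\qquad y_{k+1}\le(1-\delta)e_k\ \text{ if }e_k\ge0 .$$
Choose $p>1$ with $(1-\delta^2)^p\le1/8$. Set $\kappa=8(16c_1)^{p-1}$ and $\Psi(y)=y+\kappa y^p$. We claim that
$$\Psi(y_{k+1})\le\tfrac14\Psi(y_k)+c\,\eta_k^2.\tag{3}$$
There are three cases.

- If $|\eta_k|>\delta y_k$, then $y_{k+1}\le c_1(1+1/\delta)^2\eta_k^2$. Since $y_{k+1}\lesssim1$, we also have $\Psi(y_{k+1})\lesssim y_{k+1}$.
- If $|\eta_k|\le\delta y_k$ and $y_k\le1/(16c_1)$, then $y_{k+1}\le4c_1y_k^2\le y_k/4$.
- If $|\eta_k|\le\delta y_k$ and $y_k>1/(16c_1)$, then $y_{k+1}\le(1-\delta^2)y_k$ and $y_k\le\kappa y_k^p/8$. Hence $\Psi(y_{k+1})\le\kappa y_k^p/4$.

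This proves (3). Let $s_k=2^k\,\mathbb E\Psi(y_k)$. Then $s_0,s_1\lesssim1$, and Proposition 4 gives $s_{k+1}\le s_k/2+c\,v(2^k)$ for $k\ge1$. As $v$ is nondecreasing and $2^N\le2T$, Lemma 5 yields
$$R_2\le\sum_{k=0}^Ns_k\lesssim1+\sum_{k=1}^{N-1}v(2^k)\lesssim1+\Phi(2T)\lesssim\Phi(T).\qquad∎$$

## 6 Lower Bound Analysis

Fix $\varepsilon$, $\mathfrak m$ and a policy as in Theorem 2, and write $H=H_\gamma$. In this section constants may also depend on $\varepsilon$, and $T$ exceeds a sufficiently large constant.

### 6.1 The Perturbed Models

Let $n$ be the largest integer with $\Gamma(n)\le\log T$, so that $n\asymp\log T$. For $0\le j\le n$, set
$$q_j=\big(e^{\Gamma(j)}/T\big)^{1/2},\qquad \varepsilon_j=\varepsilon\big(1-e^{-\underline\gamma/4}\big)\sqrt{q_j},\qquad t_j=Tq_j/4 .$$
Since $T^{-1/2}\le q_j\le e^{-\underline\gamma(n-j)/2}$,
$$\sum_j\varepsilon_j\le\varepsilon,\qquad\sum_jq_j\lesssim1,\qquad\varepsilon_j^{-2}\asymp t_je^{-\Gamma(j)},\qquad t_j\in J:=[\sqrt T/4,\,T/2].\tag{4}$$
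Fix a nonnegative $\chi\in C_c^\infty(0,1)$ with $\|\chi\|=1$, and let $\chi_j=\chi(\cdot-j)$. For $\beta\in\prod_{j=0}^n[0,\varepsilon_j]$, put $\varphi_\beta=\sum_j\beta_j\chi_j$. Then $\|\varphi_\beta\|\le\varepsilon$. An index $\beta$ refers to the model $\mathfrak m[\varphi_\beta]$, whose driving Brownian motion is $B^\beta$.

Let $h_K(z)=h(z\vee(-K))$ and $u_\beta=\mathcal U_\beta(h_K-C^*_\beta)$. Since $0\le\Gamma_\beta-\Gamma\le1$, Lemma 4 gives
$$u_\beta(z)\asymp\big(z\vee(-K)-r^*_\beta\big)^2\quad(z\le0),\qquad u_\beta(z)\asymp H(z)\quad(z\ge0).\tag{5}$$
For $z<-K$, this uses that $u_\beta/\mathcal U_\beta1$ is a convex combination of $h(-K)-C_\beta^*$ and $\Delta_\beta(-K)$, both of order one.

The level $r^*_\beta$ is the zero of $Q(\beta,r)=\int_r^\infty(h(y)-h(r))m_\beta(y)\,dy$, which is $C^1$ for $r<0$. At this zero,
$$\partial_rQ=|h'(r^*_\beta)|\int_{r^*_\beta}^\infty m_\beta\asymp1,\qquad\partial_{\beta_j}Q=-\int\chi_je^{-\Gamma_\beta}u_\beta\,dz,$$
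where the second formula follows from Fubini's theorem. The implicit function theorem, (5) and Lemma 5 give
$$\partial_{\beta_j}r^*_\beta\asymp H(j)e^{-\Gamma(j)}.\tag{6}$$

### 6.2 From a Policy to an Estimator

An arbitrary policy may push the state very high, so we cap it for the analysis. Let $\bar Z$ follow the model $\mathfrak m[\varphi_\beta]$, driven by $B^\beta$ and started at $n+1\ge x$. Reflect it at $n+1$ until time $T/2$, and at $0$ afterward.

By Lemma 2, $\tilde Z=Z\wedge\bar Z$ is a controlled process. Denote its control by $\tilde Y$ and its push measure on $[0,T]\times\mathbb R$ by $\tilde{\mathcal Y}$. Since $\bar Z\ge0$, the measures $\tilde{\mathcal Y}$ and $\mathcal Y$ agree at negative levels. Define
$$\rho=1+\sup_\beta\,\mathbb E_\beta\Big[\int u_\beta\,d\tilde{\mathcal Y}+\int_0^T\mathbf 1_{\{Z(t)\le-K-1\}}\,dt\Big].$$

**Lemma 6.** *We have $\rho\le c\,\big(\sup_\beta R_\beta(T)+c\big)$.*

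*Proof.* By Lemma 2(ii), up to time $T/2$ the process $\bar Z$ is dominated by a stationary process reflected at $n+1$. Thus
$$\mathbb E_\beta\,e^{b(\bar Z(t)-n-1)}\lesssim1,\qquad t\le T/2.\tag{7}$$
The function $f(z)=e^{bz}-bz$ satisfies $f'(0)=0$ and $e^{bz}/2\le f(z)\le e^{bz}$ for $z\ge0$. Since $b<\underline\gamma$, it also satisfies $\frac12\sigma^2f''+\theta_\beta f'\le c-c_2f$ there, with $c_2>0$. Itô's formula on $[T/2,T]$ gives
$$\mathbb E_\beta\,e^{b\bar Z(T)}\lesssim1+e^{bn-c_2T/2}\lesssim1 .$$

Now apply (2) to $\tilde Z$ and $h_K-C_\beta^*$, with $F(z)=\int_0^zu_\beta$. This $F$ is nondecreasing, so $F(\tilde Z(T))\le F(\bar Z(T))\lesssim e^{b\bar Z(T)}$. Using Proposition 3 for the benchmark process, we obtain
$$\mathbb E_\beta\int u_\beta\,d\tilde{\mathcal Y}+\mathbb E_\beta\int_0^T\big(h(Z)-h_K(\tilde Z)\big)dt\le\mathbb E_\beta\int_0^T\big(h(Z)-C^*_\beta\big)dt+c\le R_\beta(T)+c .$$
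The difference $h(Z)-h_K(\tilde Z)$ is nonnegative. It is at least $h(-K-1)-h(-K)>0$ when $Z\le-K-1$. ∎

Assume from now on that $\rho<\infty$. For $t\in J$, let $A_t=(t/2,t]\times(-\infty,0)$ and $\ell_t=\mathcal Y(A_t)$. We estimate $r^*_\beta$ by the mean location of recent pushes:
$$\check r_t=\frac1{\ell_t}\int_{A_t}\big(z\vee(-K)\big)\,d\mathcal Y,$$
with $\check r_t=0$ if $\ell_t=0$. This statistic depends only on the observations up to time $t$.

**Lemma 7.** *For every $\beta$, we have $\int_J\mathbb E_\beta(\check r_t-r^*_\beta)^2\,dt\lesssim\rho$.*

*Proof.* Let $\mu=\underline\gamma\,\underline\sigma^2/2$, so that $\theta_\beta\le-\mu$. On $\{\ell_t\ge\mu t/10\}$, Jensen's inequality and (5) give
$$(\check r_t-r^*_\beta)^2\lesssim\frac1t\int_{A_t}u_\beta\,d\tilde{\mathcal Y}.$$
A push at time $s$ is counted only for $t\in[s,2s)$, and $\int_s^{2s}dt/t=\log2$. These events therefore contribute $\lesssim\rho$.

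Since $|\check r_t-r_\beta^*|\le K$, it remains to bound $\int_J\mathbb P_\beta(\ell_t<\mu t/10)\,dt$. Let $\Pi=\tilde{\mathcal Y}([0,T]\times[0,\infty))$. By (5), $\mathbb E_\beta\Pi\lesssim\rho$. The state equation for $\tilde Z$ gives
$$\ell_t\ge\tilde Y(t)-\tilde Y(t/2)-\Pi\ge\frac{\mu t}2+\tilde Z(t)-\bar Z(t/2)-\int_{t/2}^t\sigma(\tilde Z)\,dB^\beta-\Pi .$$
If $\ell_t<\mu t/10$, then one of $-\tilde Z(t)$, $\bar Z(t/2)$, the stochastic integral and $\Pi$ exceeds $\mu t/10$.

For large $T$, the first event implies $Z(t)\le-K-1$, so its probability integrates to at most $\rho$. The second has probability $\lesssim e^{-ct}$ by (7), since $t\ge\sqrt T/4$ and $n\asymp\log T$. So does the third, by the exponential martingale inequality. The probability of the fourth integrates to at most $10\,\mathbb E_\beta\Pi/\mu$. ∎

### 6.3 The Cost of Exploration

Reflection at a fixed negative level spends expected time of order at most $te^{-\Gamma(j)}$ in the layer $[j,j+1]$. The next lemma shows that each additional unit of time there costs regret of order at least $H(j)$.

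**Lemma 8.** *For every $\beta$, $t\in J$ and $0\le j\le n$,*
$$\mathbb E_\beta\int_0^t\chi_j(Z(s))^2\,ds\lesssim te^{-\Gamma(j)}+\frac{\rho}{H(j)} .$$

*Proof.* Up to time $T/2$ we have $\bar Z\ge n+1$, and hence $\chi_j(Z)=\chi_j(\tilde Z)$. For $f=\chi_j^2$,
$$0\le\mathcal U_\beta f(z)\lesssim e^{\Gamma(z)-\Gamma(j)}\mathbf 1_{\{z\le j+1\}} .$$
For $z<0$, the right side is at most $e^{-\Gamma(j)}$. For $0\le z\le j+1$, Lemma 5 gives $H(z)e^{-\Gamma(z)}\gtrsim H(j)e^{-\Gamma(j)}$. With (5), this shows that
$$\mathcal U_\beta f\lesssim e^{-\Gamma(j)}+u_\beta/H(j)\quad\text{on }\mathbb R.$$
Apply (2) to $\tilde Z$ with $F(z)=\int_{-\infty}^z\mathcal U_\beta f$. Since $F\ge0$ and $F(x)\lesssim e^{-\Gamma(j)}$,
$$\mathbb E_\beta\int_0^tf(\tilde Z)\,ds\lesssim e^{-\Gamma(j)}\big(1+\mathbb E_\beta\tilde Y(t)\big)+\rho/H(j).$$
Finally, $\mathbb E_\beta\tilde Y(t)\le\mathbb E_\beta\bar Z(t)+ct\lesssim t$, by (1) and (7). ∎

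### 6.4 Information Bound

**Proposition 6.** *We have $\rho\gtrsim\Phi_\gamma(T)$.*

*Proof.* Give the $\beta_j$ independent priors with densities $p_j(s)=(2/\varepsilon_j)\sin^2(\pi s/\varepsilon_j)$ on $[0,\varepsilon_j]$. Let $\bar{\mathbb E}$ denote the joint expectation. By Girsanov's theorem, the likelihood at time $t$ relative to $\beta=0$ is
$$\Lambda_\beta=\exp\Big(-\frac12\int_0^t(\sigma\varphi_\beta)(Z)\,dB^0-\frac18\int_0^t(\sigma\varphi_\beta)^2(Z)\,ds\Big).$$
The joint scores are
$$\Sigma_j=\partial_{\beta_j}\log(p_j\Lambda_\beta)=\frac{p_j'}{p_j}(\beta_j)-\frac12\int_0^t(\sigma\chi_j)(Z)\,dB^\beta .$$
They are orthogonal. Indeed, the prior scores are independent and centered, the integrals are centered given $\beta$, and the $\chi_j$ have disjoint supports. The prior $p_j$ has Fisher information $4\pi^2/\varepsilon_j^2$. By Lemma 8 and (4),
$$\bar{\mathbb E}\,\Sigma_j^2\lesssim te^{-\Gamma(j)}+\rho/H(j),\qquad t_j\le t\le T/2.$$

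Since $p_j$ vanishes at both endpoints, integration by parts in $\beta_j$ gives $\bar{\mathbb E}[(\check r_t-r^*_\beta)\Sigma_j]=\bar{\mathbb E}\,\partial_{\beta_j}r^*_\beta$. Put $a_j=H(j)^2e^{-\Gamma(j)}$. For $t\in J$, Bessel's inequality and (6) yield
$$\bar{\mathbb E}(\check r_t-r^*_\beta)^2\gtrsim\sum_{j:\,t_j\le t}\frac{a_j}{t+\rho e^{\Gamma(j)}/H(j)}\ge\sum_{j:\,t_j\le t}\Big(\frac{a_j}t-\frac{\rho H(j)}{t^2}\Big).$$
Integrating over $J$ and using Lemma 7, we get
$$\sum_{j=0}^na_j\log\frac2{q_j}\le c\rho+\rho\sum_{j=0}^n\frac{H(j)}{t_j}.$$
Lemma 5 gives $H(j)\le H(0)e^{\Gamma(j)}$, so $H(j)/t_j\le4H(0)q_j$. By (4), the right side is $\lesssim\rho$.

On the left, $\log(2/q_j)\ge\frac12(\log T-\Gamma(j))$. Also $H^2e^{-\Gamma}\asymp a_j$ on $[j,j+1]$, by Lemma 5. The left side is therefore $\gtrsim\Phi_\gamma(T)$. ∎

## 7 Proofs of the Main Results

*Proof of Theorem 1.* Propositions 3 and 5 give $R_1+R_2\lesssim\log T+\Phi_g(T)$. By Lemma 5, $\log T\lesssim\Phi_g(T)$. ∎

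*Proof of Theorem 2.* If $\sup_\beta R_\beta(T)=\infty$, there is nothing to prove. Otherwise $\rho<\infty$, and Lemma 6 and Proposition 6 give $\sup_\beta R_\beta(T)\ge c'\Phi_\gamma(T)-c$ with $c'>0$. Since $\Phi_\gamma(T)\gtrsim\log T$, the subtracted constant is absorbed for large $T$. ∎

*Proof of Corollary 1.* Let $\mathfrak m_0$ be the model with $\gamma\equiv\underline\gamma$ and $\sigma\equiv\underline\sigma$. Write $H,\nu,\Phi$ for the quantities with $g\equiv\underline\gamma$.

(i) Apply Theorem 1 with this $g$, and Theorem 2 at $\mathfrak m_0$.

(ii) By monotone convergence, $\Phi(T)/\log T\uparrow\nu(H^2)$. We have $H(z)=\int h(z+s)\,\nu(ds)$ and $\|h(\cdot+s)\|_{L^2(\nu)}\le e^{\underline\gamma s/2}\|h\|_{L^2(\nu)}$. Minkowski's inequality and $H\ge h$ give $\nu(h^2)\le\nu(H^2)\le4\nu(h^2)$.

(iii) Here $H(z)\asymp e^{bz}$. Thus $\Phi(T)\asymp\int_0^L(L-z)e^{(2b-\underline\gamma)z}dz$ with $L=\underline\gamma^{-1}\log T$, which has the stated orders.

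(iv) Let $\mathcal X$ consist of the nonnegative $C^1$ functions that vanish on $(-\infty,0]$ and satisfy $\|\varphi\|<(\bar\gamma-\underline\gamma)\wedge\log2$. It is an open subset of a complete metric space, hence a Baire space. Under $\mathfrak m_0[\varphi]$, put
$$R'_\varphi(T)=\mathbb E\int_0^Th(Z)\,dt-C^*T.$$
By Proposition 3, this differs from the regret by a bounded amount.

The map $\varphi\mapsto R'_\varphi(T)$ is lower semicontinuous. Indeed, $C^*$ is continuous in $\varphi$, and the Girsanov densities are continuous in probability, so Fatou's lemma applies. Hence the sets
$$\mathcal X_i=\{\varphi\in\mathcal X:R'_\varphi(T)\le i\,\psi(T)\text{ for all }T\ge i\},\qquad i=1,2,\dots,$$
are closed. For $\varphi\in\mathcal X$, the bound $\int\varphi<\log2$ and Lemma 5 give $\Phi_{\underline\gamma+\varphi}(T)\gtrsim\Phi(T/2)\gtrsim\Phi(T)$ for $T\ge4$. Theorem 2 at $\mathfrak m_0[\varphi]$, with arbitrarily small $\varepsilon$, then shows that each $\mathcal X_i$ has empty interior. Some $\varphi$ lies in none of these sets, and $\mathfrak m_0[\varphi]$ has the required property. ∎

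*Proof of Proposition 1.* The proof of Lemma 1 shows that $r(\lambda)\in(-K,0)$ for all $\lambda\ge\underline\gamma$. By the implicit function theorem, $r(\cdot)$ is $C^1$ on $(b,\infty)$. It is thus Lipschitz on $[\underline\gamma,2\bar\gamma]$ and bounded beyond, so
$$|r(\lambda)-r(\gamma)|\lesssim|1/\lambda-1/\gamma|,\qquad\lambda\ge\underline\gamma.$$
For $f(z)=z-\hat r_k-1/\gamma$ we have $\mathcal Uf(z)=(z-\hat r_k)/|\theta|$. Equation (2) and Lemma 3 give $\mathbb E\big(2^{-k}\int_{I_k}f(Z)\big)^2\lesssim2^{-k}$. Truncation at $\underline\gamma$ only reduces the error of $1/\hat\gamma_{k+1}$. Lemma 4(i) now gives $\mathbb E\Delta(\hat r_{k+1})\lesssim2^{-k}$, so $R_2\lesssim\log T$. Proposition 3 bounds $R_1$. ∎

*Proof of Proposition 2.* Let $t=2^k$, and choose $y=b^{-1}\log t+c$ so that $h(y-K-1)\ge t\,h(-K)$. The interval $I_k$ contains $\asymp t/\log t$ disjoint windows of length $y/|\theta|+1$.

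By the Brownian first-passage formula, $\theta s+\sigma B(s)$ gains $y$ within time $y/|\theta|$ with probability at least $e^{-\underline\gamma y}/2$. With probability $\gtrsim1$, it then falls by less than $1$ throughout the next unit of time. These events are independent across windows, so at least one occurs with probability $\gtrsim t^{1-\underline\gamma/b}/\log t$.

In that case $Z\ge y-K-1$ for a unit of time. The untrimmed average is then at least $h(-K)$, so $\hat r_{k+1}=-K$. Since $\Delta(-K)\asymp1$, we get $R_2\gtrsim t^{2-\underline\gamma/b}/\log t$ at $T=\tau_{k+2}$. This dominates $|R_1|\lesssim\log T$. ∎

## 8 Concluding Remarks

For exponential costs, the condition $b<\underline\gamma/2$ says that the stationary holding cost has finite variance throughout the class. With constant coefficients this is immaterial, because observations near the barrier determine the tail. With state-dependent coefficients the tail must be observed. Finite variance is then exactly the condition for logarithmic regret, and deliberate exploration cannot improve the order.

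We have not identified leading constants. The analysis also uses a drift that is negative everywhere and a known bound $K$ on the optimal level. A proportional control cost would add the local drift to the optimality equation, so the reduction to a single average would no longer apply.

## References

Ankirchner, S., Christensen, S., Kallsen, J., Le Borne, P. and Perko, S. (2024). Learning to steer with Brownian noise. arXiv:2410.03221.

Besbes, O. and Muharremoglu, A. (2013). On implications of demand censoring in the newsvendor problem. *Management Science* 59.

Christensen, S. and Strauch, C. (2023). Nonparametric learning for impulse control problems—exploration vs. exploitation. *Annals of Applied Probability* 33.

Christensen, S., Strauch, C. and Trottner, L. (2024). Learning to reflect: a unifying approach for data-driven stochastic control strategies. *Bernoulli* 30.

Dang, T., Lee, J. C. H., Song, M. and Valiant, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.

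Diamond, H. G. and Vaaler, J. D. (1986). Estimates for partial sums of continued fraction partial quotients. *Pacific Journal of Mathematics* 122.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science* 13.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Lee, K. (2026). From statistical risk to trading regret under transaction costs. arXiv:2612.17402.

Le Gall, J.-F. (1983). Applications du temps local aux équations différentielles stochastiques unidimensionnelles. *Séminaire de Probabilités* XVII.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Annals of Statistics* 49.

McNamara, J. M. (1985). An optimal sequential policy for controlling a Markov renewal process. *Journal of Applied Probability* 22.

Mori, T. (1976). The strong law of large numbers when extreme terms are excluded from sums. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 36.

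Pang, G., Yao, D. and Yin, H. (2026). Data-driven Brownian reflection control. arXiv:2609.03870.

Protter, P. E. (2005). *Stochastic Integration and Differential Equations*, 2nd ed. Springer.

Yang, J., Yao, D. D. and Ye, H.-Q. (2020). On the optimality of reflection control. *Operations Research* 68, 1668–1677.

## Appendix A: Proofs in Sections 2–4

*Proof of Lemma 1.* The solutions are the zeros of $Q(r)=\int_r^\infty(h(y)-h(r))m(y)\,dy$, which is positive for $r\ge0$. For $r<0$,
$$Q'(r)=-h'(r)\int_r^\infty m>0,\qquad Q(r)\le\big(C(0)-h(r)\big)\int_0^\infty m .$$
Thus $Q$ has a unique zero $r^*<0$, and $h(r^*)\le C(0)$.

On $[0,\infty)$, the function $h$ increases and $e^{\underline\gamma z-\Gamma(z)}$ is nonincreasing. Chebyshev's covariance inequality therefore gives
$$C(0)\le\Big(\frac{\bar\sigma}{\underline\sigma}\Big)^2\,\frac{\int_0^\infty he^{-\Gamma}}{\int_0^\infty e^{-\Gamma}}\le\bar C<h(-K).$$
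Also $h(r^*)=C(r^*)\ge h(1)\,\pi_{-K}([1,\infty))\gtrsim1$. These two bounds give the compact subinterval.

Since $Q(r^*)=0$, for $r\le0$ we have
$$\Delta(r)\int_r^\infty m=\int_r^{r^*}(h-C^*)\,m\ge0,\tag{8}$$
where the integral on the right is oriented. On $[0,\infty)$, $C$ is increasing because $h$ is. Hence $r^*$ minimizes $C$. ∎

*Proof of Lemma 2.* We use the local time argument of Le Gall (1983). The semimartingale $X=Z-Z'$ has summable jumps on bounded intervals. Its local time $\mathcal L_t^y$ therefore has a version that is right-continuous in $y$ (Protter, 2005, Chapter IV). Since $\sigma$ is locally Lipschitz, the occupation formula gives
$$\int_0^\infty y^{-2}\mathcal L^y_t\,dy=\int_0^t\mathbf 1_{\{X>0\}}X^{-2}\big(\sigma(Z)-\sigma(Z')\big)^2ds<\infty .$$
Hence $\mathcal L^0=0$. By the Tanaka–Meyer formula, $dX^+=\mathbf 1_{\{X>0\}}dX$ apart from jumps. Substituting this into $Z\wedge Z'=Z-X^+$ gives (i), since the jumps of $Z\wedge Z'$ are nonnegative.

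Under the hypotheses of (ii), $X^+$ has no jumps and $Y^c$ does not increase on $\{X>0\}$. Thus $X^+(t)$ is at most $\int_0^t\mathbf 1_{\{X>0\}}(\theta(Z)-\theta(Z'))\,ds$ plus a local martingale. Localization and Gronwall's inequality give $X^+=0$. ∎

*Proof of Lemma 3.* We have $\pi_0((z,\infty))\lesssim e^{-\Gamma(z)}\le e^{-G(z)}=\nu((z,\infty))$, which gives the first claim.

By Lemma 2(ii), $Z$ is dominated by the process reflected at $0$ and started from an independent variable with law $\pi_x$. This initial law is at most $\pi_0/\pi_0([x,\infty))$. By stationarity of $\pi_0$, the same bound holds at every time, which gives the second claim. For the third, start the dominating process at time $S$, from an independent variable with law $\pi_0$. ∎

## Appendix B: Proofs in Section 5

*Proof of Lemma 4.* Let $\mathcal I$ be the compact interval in Lemma 1. The quotient $(h(s)-h(r))/(r-s)$ extends to a positive continuous function of $(r,s)\in[-K,0]\times\mathcal I$. Hence $|h(r)-C^*|\asymp|r-r^*|$ on $[-K,0]$. On this interval $m\asymp1$ and $\int_r^\infty m\asymp1$, so (8) gives (i).

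For $r\in[-K,r^*]$, equation (8) gives $\Delta(r)\le(h(r)-C^*)\,\pi_r([r,0])$. Since $\pi_r([0,\infty))\ge\pi_{-K}([0,\infty))\gtrsim1$, this proves (ii).

For $r\ge0$, the density of $\pi_r$ is $\asymp\gamma(y)e^{\Gamma(r)-\Gamma(y)}$, so $C(r)\asymp H_\gamma(r)$. Since $C$ increases on $[0,\infty)$, we have $C(r)\Delta(0)/C(0)\le\Delta(r)\le C(r)$. By (i), $\Delta(0)\asymp1$, and (iii) follows. ∎

*Proof of Lemma 5.* The value $H(z)$ is the mean of $h$ under $\nu$ conditioned on $[z,\infty)$, and $He^{-G}=\int_z^\infty h\,d\nu$. This gives both monotonicity claims and $H\ge h$. Also $h(1)e^{-\bar\gamma}\le H(0)\le\bar C$.

Next, $v(t)\ge H(0)^2(1-1/t)$, which gives the lower bounds on $v$ and $\Phi$. The interval $[L_{t/2},L_t]$ has $\nu$-mass $1/t$, and $H\ge H(L_t)/2$ on it. Hence $H(L_t)^2\le4tv(t)$.

Finally, $H(L_{2t})\le2H(L_t)$ gives $v(2t)\le v(t)+H(L_{2t})^2/(2t)\le9v(t)$ for $t\ge2$. Therefore $\Phi(2t)\le\Phi(4)+9\Phi(t)\lesssim\Phi(t)$. ∎
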